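# Learning Literal-Once Formulas of Constant Depth with Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a boolean formula *literal-once* if no literal occurs in it twice. A variable may then occur twice, once with each sign. We give a deterministic algorithm that exactly identifies any literal-once formula of depth $d$ on $n$ variables in time $n^{O(d^2)}$, using membership queries and equivalence queries whose hypotheses are circuits. The time is polynomial for every fixed depth and quasi-polynomial for polylogarithmic depth.

This answers part of the question, raised by Angluin, Hellerstein and Karpinski, of whether formulas with two occurrences of each variable can be learned with queries. We do not settle the cases of unrestricted depth or of two occurrences with the same sign.

## 1 Introduction

Angluin, Hellerstein and Karpinski [3] showed that read-once formulas can be identified in polynomial time with membership and equivalence queries. The result was later extended to richer sets of gates [7]. Unrestricted AND/OR formulas are hard to learn under cryptographic assumptions (see [15] for a classification by basis), and three occurrences of each variable suffice for this hardness [4]. The case of two occurrences was left open in [3].

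That case is understood at depth two. Hancock [9] and Aizenstein and Pitt [1] gave polynomial time algorithms for read-twice DNF, and Pillaipakkamnatt and Raghavan [14] gave a proper one. For deeper formulas of linear size, the sign degree bound [13] yields time $2^{\tilde O(\sqrt n)}$.

The algorithm of [3] finds the sign of each variable and thereby makes the target monotone. We study the formulas for which this approach fails, those in which a variable may occur with both signs. They are far more expressive than read-once formulas. For example, their satisfiability problem is NP-hard at depth three. To see this, replace each occurrence of a literal in a CNF formula by a conjunction. For each pair of complementary occurrences, put a new variable into one conjunction and its negation into the other.

We prove that literal-once formulas of every fixed depth are nevertheless learnable in polynomial time. We know of no earlier polynomial or quasi-polynomial algorithm for them, even at depth three.

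The proof rests on a search procedure (Section 3). Suppose one assignment satisfies the subformulas that must be true for a leaf to matter, and another falsifies those that must be false. The procedure combines them into an assignment at which the leaf decides the output, without knowing those subformulas. This lets us simulate membership queries to certain formulas of smaller depth (Section 4), which are learned recursively. The hypothesis (Section 5) joins them by linear algebra.

Several ingredients are borrowed. The structure of terms and clauses in Section 2.3 comes from [3]. Restarting a simulation whenever a variable is newly classified is the method of [3, 5]. Walking from a positive example toward a stored assignment is the basic step of Bshouty's monotone theory [6]. Generalizing by linear closure is standard [10], and the resulting test is a span program [11].

## 2 Preliminaries

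### 2.1 Formulas and assignments

A *formula* is a constant, or a rooted tree whose internal vertices are AND and OR gates of any fan-in at least two and whose leaves are labelled by literals. Its *depth* is the largest number of gates on a path from the root to a leaf. In a literal-once formula we identify a leaf with its label. Negating such a formula by De Morgan's laws, or fixing some of its variables, gives a literal-once formula of no greater depth.

The complement of a literal $u$ is $\bar u$. We identify an assignment with the set of literals that it makes true. To *raise* $u$ is to make it true, and to *lower* $u$ is to make it false. We write $a[u]$ for $a$ with $u$ raised. An assignment is *between* $p$ and $x$ if it agrees with them wherever they agree.

We often use the following observation. If a subformula does not contain the leaf $u$, then lowering $u$ cannot make it false, and raising $u$ cannot make it true.

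### 2.2 Identification with queries

The target is a literal-once formula $f$ of depth at most $d$ on $n\ge2$ variables. The learner is given $n$ and $d$, and we may assume $d\le 2n$. A *membership query* returns $f(a)$ for a chosen $a$. An *equivalence query* submits a circuit $h$, and returns either "yes" or an arbitrary assignment at which $h$ and $f$ differ. Time is measured on a random access machine.

### 2.3 Properties of literal-once formulas

Descend from the root, keeping all children of each AND gate and one child of each OR gate. The leaves reached form a *term*. A *clause* is defined dually. These are the minterms and maxterms of the read-once formula obtained by treating the literals as independent variables. Lemmas 1–3 of [3] therefore give the following.

**Lemma 1** *We have $f(a)=1$ if and only if $a$ contains a term, and $f(a)=0$ if and only if $a$ is disjoint from a clause. A term and a clause share exactly one leaf. The lowest common ancestor of two leaves of a term is an AND gate, and that of two leaves of a clause is an OR gate.*

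Let $y$ be a leaf. The subformulas that hang off the path from the root to $y$ are its *siblings*. They are *AND-siblings* or *OR-siblings* according to the gate from which they hang. Let $\mathrm{And}(y)$ and $\mathrm{Or}(y)$ be the sets of leaves in siblings of the two kinds. We say that an assignment $a$

- *supports* $y$ if every AND-sibling of $y$ is true at $a[y]$, that is, if $a[y]$ contains a term through $y$;
- *exposes* $y$ if every OR-sibling of $y$ is false at $a[\bar y]$, that is, if $a[\bar y]$ is disjoint from a clause through $y$;
- is *critical* for $y$ if $f(a[y])=1$ and $f(a[\bar y])=0$.

Only the last condition can be tested directly. None depends on the value of the variable of $y$, and we disregard that variable when comparing assignments with respect to $y$.

**Lemma 2** *An assignment is critical for a literal $y$ if and only if $y$ is a leaf that it supports and exposes. Lowering a literal outside $\mathrm{And}(y)$ preserves support. Raising a literal outside $\mathrm{Or}(y)$ preserves exposure.*

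*Proof.* A term contained in $a[y]$ and a clause disjoint from $a[\bar y]$ can only meet in $y$. The other assertions follow from the definitions. Q.E.D.

Let $a$ be critical for $y$, and let $u$ be a literal of another variable. We call $u$ a *prop* at $a$ if $f(a[y][\bar u])=0$, and a *trigger* at $a$ if $f(a[\bar y][u])=1$. By Lemma 2, props lie in $\mathrm{And}(y)$ and triggers lie in $\mathrm{Or}(y)$. If lowering $u$ destroys criticality, then $u$ is a prop or $\bar u$ is a trigger. A prop $u$ belongs to every term contained in $a[y]$, and $a[y]$ is critical for $u$.

## 3 Finding a critical assignment

From now on $d\geq 1$.

**Lemma 3** *If $p$ supports $y$ and $x$ exposes $y$, then an assignment between $p$ and $x$ that is critical for $y$ can be found with membership queries in time $n^{O(d)}$.*

*Proof.* We first dispose of the leaf $\bar y$. Let $g$ be $f$ with this leaf, if present, replaced by 0 when it lies in $\mathrm{And}(y)$ and by 1 otherwise. This changes neither support nor exposure. In the first case no clause contains both $y$ and $\bar y$, so
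$$g(a[y])=f(a[y]),\qquad g(a[\bar y])=f(a[y])\wedge f(a[\bar y]).$$
Otherwise no term contains both, so
$$g(a[y])=f(a[y])\vee f(a[\bar y]),\qquad g(a[\bar y])=f(a[\bar y]).$$
We try both simulations of $g$, and accept only an output that is verified to be critical. It remains to analyze the correct simulation.

Lower $y$ in $p$ and $x$. If $g(p)=0$, then $p$ is critical. Otherwise call *Seek*$(d,p)$.

***Seek*$(h,a)$**

1. If $h=0$, repeatedly change a variable of $a$ to its value in $x$, as long as some such change keeps $g(a)=1$. Return the set of literals true at $a$ and false at $x$.
2. If $h>0$, repeat the following.

   (a) Call *Seek*$(h-1,a)$ on a copy of $a$. If it returns an assignment, return that assignment. Otherwise let $D$ be the set returned.

   (b) If $g(a[\bar u])=1$ for some $u\in D$, replace $a$ by $a[\bar u]$ and go to (a).

   (c) If $a[\bar u]$ is critical for $y$ for some $u\in D$, return it. Otherwise return $D$.

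Step (b) moves $a$ closer to $x$. Each call therefore makes at most $n+1$ recursive calls, and the time is $n^{O(d)}$ on all inputs.

Number the gates on the path to $y$ as $1,2,\dots$, starting from the bottom. Say that a set of literals has *height* $j$ if all its members lie in siblings at gates numbered at least $j$, and some member lies in an OR-sibling at gate $j$. We prove the following claim by induction on $h$.

> Suppose $g(a)=1$ and all AND-siblings at gates numbered at most $h$ are true at $a$. Then *Seek*$(h,a)$ returns a critical assignment or a set of height greater than $h$.

For $h=0$, take a term that is true at the final assignment. It contains every literal returned, since lowering any of them makes $g$ false. It omits $y$, so it leaves the path to $y$ at some OR gate $j$. It meets a clause through $y$ that is false at $x$. The common leaf is among the literals returned and lies in an OR-sibling at gate $j$.

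For $h>0$, each set $D$ has some height $j\ge h$. No member of $D$ lies in an AND-sibling at a gate numbered at most $h$, so step (b) preserves the assumptions of the claim.

Suppose $D$ is returned, and choose $u\in D$ in an OR-sibling at gate $j$. Since $g(a)=1$ and $g(a[\bar u])=0$, a term through $u$ is true at $a$. Hence all AND-siblings above gate $j$ are true at $a$. But $a[\bar u]$ is not critical, so it does not support $y$, and neither does $a$. Some AND-sibling is therefore false at $a$. Its gate is above $h$ and below $j$, so $j>h$. This proves the claim.

No set has height greater than $d$, so *Seek*$(d,p)$ returns a critical assignment. Q.E.D.

We also need to control how the output differs from the inputs.

**Lemma 4** *There are procedures Lower$(y,p,x)$ and Raise$(y,p,x)$ that run in time $n^{O(d)}$. Each either fails or returns an assignment $e$ between $p$ and $x$ that is critical for $y$.*

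1. *For Lower, every literal true at $p$ and false at $e$ is a trigger at $e$.*
2. *For Raise, every literal true at $e$ and false at $x$ is a prop at $e$.*

*Neither fails if $p$ supports $y$ and $x$ exposes $y$.*

*Proof.* *Lower* first finds $e$ by Lemma 3. For each $u$ true at $p$ and false at $e$, it runs the same search on $p$ and $e[u]$. A success gives a critical assignment closer to $p$, with which it starts over. When no search succeeds, it tests the required property and fails if that property does not hold.

Suppose $p$ supports $y$ and $x$ exposes $y$. Each remaining $u$ lies in $\mathrm{Or}(y)$, since otherwise $e[u]$ would expose $y$ and the search would succeed. Thus $e[u]$ arises from $p$ by lowering members of $\mathrm{Or}(y)$, and it supports $y$. It is not critical, again because the search failed. So $u$ is a trigger.

*Raise* is symmetric, and searches between $e[\bar u]$ and $x$. Q.E.D.

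## 4 Records and auxiliary functions

In this section the root of $f$ is an AND gate.

### 4.1 Records

Once an assignment critical for $y$ is known, the learner can open a *record* for $y$. It consists of assignments $c_y,c'_y,c''_y$, all critical for $y$, and sets $O_y,A_y,L_y$ of literals of other variables. Initially the assignments are equal and the sets are empty. We maintain these conditions.

1. $O_y\subseteq\mathrm{Or}(y)$. A member of $O_y$ whose complement is not in $O_y$ is false at $c_y$.
2. $A_y\subseteq\mathrm{And}(y)$. A member of $A_y$ whose complement is not in $A_y$ is true at $c'_y$.
3. The pair $L_y,c''_y$ also satisfies condition 2, and $L_y$ shares no variable with $O_y$. Each $w\in L_y$ has a *reference* $r_{y,w}$, obtained by lowering $w$ in a critical assignment at which $w$ is a prop. The references and $c''_y$ agree with $c_y$ on the variables of $O_y$.

To add a trigger $u$ of a new variable to $O_y$, we also lower $u$ in $c_y$. This preserves support. If it destroys criticality, then $\bar u$ is a trigger, so we undo the change and add $\bar u$ as well. In either case we empty $L_y$ and set $c''_y=c_y$.

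Props of new variables are added to $A_y$ or $L_y$ in the dual way, and nothing is emptied. If raising $w$ in $c''_y$ destroys criticality, then $c''_y[w]$ serves as the reference for $\bar w$.

Opening or extending a record is a *discovery*. There are $O(n^3)$ discoveries in all. The period between two consecutive discoveries is an *epoch*.

A record defines three maps on assignments.

- $\mathrm{down}_y$ copies the values of $c_y$ on the variables of $O_y$. It lowers only members of $O_y$, so it preserves support of $y$.
- $\mathrm{up}_y$ copies the values of $c'_y$ on the variables of $A_y$. It raises only members of $A_y$, so it preserves exposure of $y$.
- $\mathrm{fill}_y$ copies the values of $c''_y$ on the variables of $O_y\cup L_y$. It amounts to applying $\mathrm{down}_y$ and then raising some members of $L_y$.

**Lemma 5** *There is a procedure Check$(y,a)$, running in time $n^{O(d)}$, that makes a discovery if any of the following statements is false.*

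1. *If $\mathrm{down}_y(a)$ supports $y$, then it is critical for $y$.*
2. *If $\mathrm{up}_y(a)$ exposes $y$, then it is critical for $y$.*
3. *$\mathrm{fill}_y(a)$ is critical for $y$.*

*Proof.* Run *Lower*$(y,\mathrm{down}_y(a),c_y)$. If statement 1 is false, this finds a trigger on a variable where the two assignments differ. That variable is new to $O_y$. For statement 2, run *Raise*$(y,c'_y,\mathrm{up}_y(a))$.

For statement 3, walk from $c''_y$ to $\mathrm{fill}_y(a)$ one variable at a time. No variable of $O_y\cup L_y$ changes. The first loss of criticality gives a new trigger for $O_y$, or a new prop and reference for $L_y$. Q.E.D.

### 4.2 The auxiliary functions

A literal $y$ is a *mask* of $z$ if $\bar y\in O_z$ and $y\notin O_z$. Both $\mathrm{down}_z$ and $\mathrm{fill}_z$ make all masks of $z$ true. For recorded literals $z$ and $y$, with $y$ a mask of $z$, define
$$\alpha_y(a)=1\iff \mathrm{up}_y(a)\text{ is critical for }y,$$
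$$\beta_{z,y}(a)=1\iff \mathrm{down}_y(\mathrm{fill}_z(a)[z])\text{ is critical for }y.$$
Before evaluating $\alpha_y(a)$ we always run *Check*$(y,a)$. Before evaluating $\beta_{z,y}(a)$ we run *Check*$(z,a)$ and *Check*$(y,\mathrm{fill}_z(a)[z])$.

**Lemma 6** *The values of $\alpha_y$ computed during an epoch agree with a single literal-once formula of depth at most $d-1$. The same holds for $\beta_{z,y}$ if $y\in\mathrm{And}(z)$.*

*Proof.* By Lemma 5, a computed value $\alpha_y(a)$ is 1 exactly when all OR-siblings of $y$ are false at $\mathrm{up}_y(a)[\bar y]$. These siblings are disjoint and have depth at most $d-2$, because the root is an AND gate. The required formula is a restriction of the conjunction of their negations.

Now let $y$ lie in an AND-sibling $B$ of $z$. We note a fact that will be used again.

> $(*)$ If $q$ is critical for $z$, and $z$ is true at $q$, then every AND-sibling of $y$ outside $B$ is true at $\mathrm{down}_y(q)$.

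Indeed, a term through $z$ contained in $q$ satisfies these siblings, and $\mathrm{down}_y$ lowers none of their leaves.

Apply $(*)$ to $q=\mathrm{fill}_z(a)[z]$, at which $y$ is true. By Lemma 5, a computed value $\beta_{z,y}(a)$ is 1 exactly when the AND-siblings of $y$ inside $B$ are true at $\mathrm{down}_y(q)$. These too have depth at most $d-2$, and we take a restriction of their conjunction. Q.E.D.

## 5 Using membership and equivalence queries

We can now prove our theorem.

**Theorem 7** *A deterministic algorithm exactly identifies every literal-once formula of depth at most $d$ on $n$ variables in time $n^{O(d^2)}$. It uses membership queries and $n^{O(d)}$ equivalence queries, with circuits as hypotheses.*

We construct the algorithm $LO_d$ by induction. The algorithm $LO_0$ tries the $2n+2$ constants and literals.

For $d\ge1$, first try the two constants, which also yields a positive example. For either $f$ or its negation, the conjunction with a new variable $z_0$ can be written with an AND root and depth at most $d$. We try the two possibilities in turn, each within the bounds proved below. So we may assume that $z_0$ is a child of the AND root of $f$, and that hypotheses matter only where $z_0$ is true. The positive example opens a record for $z_0$.

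In each epoch the learner starts a copy of $LO_{d-1}$ for each $\alpha_y$ and each $\beta_{z,y}$. It answers their membership queries as in Section 4.2, and suspends each copy at an equivalence query. Let $\hat\alpha_y$ and $\hat\beta_{z,y}$ be the pending hypotheses.

A copy is *abandoned* if it stops or exceeds the bounds for $LO_{d-1}$ on time, equivalence queries or hypothesis size. Its hypothesis is then the constant 0. By Lemma 6, this never happens to $\alpha_y$, or to $\beta_{z,y}$ with $y\in\mathrm{And}(z)$.

### 5.1 The hypothesis

The learner keeps four tables indexed by literals, all emptied at the start of an epoch:

- sets $V(z,w)$ of vectors over $GF(2)$, with one coordinate per literal;
- sets $S(z,v)$ of recorded literals;
- lists $C(z,y)$ of distinct literals;
- sets $E(t,z,y)$ of recorded members of $C(z,y)$.

For $u\in C(z,y)$, the *shift* of $a$ to $u$ is obtained by lowering, in order, the literals that precede $u$ in this list.

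For $0\le i,k\le d$ we define predicates $H_{i,k}(t,z,a)$. Informally, they test the claim that $a$ is critical for $t$ and contains a term through $z$. The predicate is false if $z$ is false at $a$. Otherwise it is true if $i=0$ or $k=0$. In the remaining case it is true exactly when both of the following hold.

**(A)** For every $w\in L_z$, the affine hull of $V(z,w)$ contains a vector whose nonzero coordinates are all *covered*. Here $v$ is covered if $H_{i,k-1}(t,z',a)$ holds for some $z'\in S(z,v)$.

**(B)** For every recorded mask $y$ of $z$ that is false at $a$ and has $\hat\alpha_y(a)=\hat\beta_{z,y}(a)=1$, there is a $t'\in E(t,z,y)$ such that $H_{i-1,d}(t',t',a')$ holds. Here $a'$ is the shift of $a$ to $t'$ along $C(z,y)$.

The hypothesis is $h(x)=H_{d,d}(z_0,z_0,x)$. Condition (A) is decided by Gaussian elimination. The affine hull of the empty set is empty.

### 5.2 Processing a counterexample

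Let $x$ be a counterexample. The learner performs the steps below for every assignment $a$ obtainable from $x$ by at most $d$ shifts, and all recorded literals $t,z$ that are true at $a$. It stops as soon as it makes *progress*, by which we mean a discovery, an addition to a table, or a counterexample for an auxiliary learner. It then submits its new hypothesis.

1. Run *Check*$(z,a)$. For each unrecorded mask $y$ of $z$, run *Lower*$(y,\mathrm{fill}_z(a)[z],a)$, and open a record for $y$ if this succeeds.
2. For each recorded mask $y$ of $z$, evaluate $\alpha_y(a)$ and $\beta_{z,y}(a)$. Give $a$ to the corresponding auxiliary learner if it is not abandoned and its hypothesis is wrong at $a$.
3. If $a$ is critical for $t$ and $s=\mathrm{down}_z(a)$ is critical for $z$, do the following.

   (a) Run *Walk*$(w)$ for each $w\in L_z$.

   (b) Run *Answer*$(y)$ for each recorded mask $y$ of $z$ that is false at $a$ and has $\alpha_y(a)=\beta_{z,y}(a)=1$.

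Whenever one of these two procedures is about to put a literal into $S$ or $E$, it has seen an assignment critical for that literal. If the literal is unrecorded, it opens a record instead.

**The procedure *Walk*$(w)$.** Throughout, $z$ stays true, and "critical" means critical for $z$. Starting from $s$, change variables to their values in $r_{z,w}$, as long as some such change preserves criticality. This gives a sequence
$$s=m_0,m_1,\dots,m_\ell,\qquad m_j=m_{j-1}[\bar u_j].$$
The assignments $s$ and $r_{z,w}$ agree on the variables of $O_z$. So any trigger met in this procedure is a discovery. Assume that there is none. Then the literals true at $m_\ell$ and false at $r_{z,w}[z]$ form a set $D$ of props at $m_\ell$. Add its indicator vector to $V(z,w)$, unless that vector is already in the affine hull.

For each $v\in D$, now construct sets $\Sigma_\ell,\dots,\Sigma_0$ such that lowering $\Sigma_j$ in $m_j$ makes $f$ false. Put $\Sigma_\ell=\{v\}$. Given $\Sigma_j$, start from $m_{j-1}$, lower the members of $\Sigma_j$ one at a time, and then lower $u_j$. Stop at the first loss of criticality. There is one, since the last assignment is $m_j$ with $\Sigma_j$ lowered. Barring a discovery, the literal just lowered is a prop. Let $\Sigma_{j-1}$ consist of the literals lowered so far. Finally, add the members of $\Sigma_0$ to $S(z,v)$.

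**The procedure *Answer*$(y)$.** Only literals of variables other than that of $y$ are considered. Put $s'=\mathrm{down}_y(s)$ and $q=\mathrm{up}_y(a)$, so that $q$ is critical for $y$.

Take in turn each literal $u$ that is true at both $a$ and $s'$. If $u$ is false at $q$, run *Raise*$(y,s',q[u])$, and replace $q$ by the result if the call succeeds. Afterwards, append to $C(z,y)$ every literal that is true at $a$, false at $q$, and not yet listed.

At all times, a literal true at $q$ and false at $a$ lies in $\mathrm{And}(y)$. Hence
$$\bar u\in\mathrm{And}(y)\quad\text{for every }u\in C(z,y).\tag{1}$$

Now lower the members of $C(z,y)$ in $a$, in order. By (1), no member of $\mathrm{Or}(y)$ is raised. Every member of $\mathrm{Or}(y)$ that remains true at the end is true at $q$. The final assignment thus exposes $y$ and has $y$ false, so $f$ is false there. Since $f(a)=1$, there is a first literal $t'$ whose lowering makes $f$ false. Add it to $E(t,z,y)$. Observe that the shift of $a$ to $t'$ contains $t'$ and is critical for $t'$.

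### 5.3 What the tables contain

Call a pair $(z,y)$ *plain* if $y$ is a mask of $z$ and lies in an AND-sibling of $z$ that contains no member of $L_z$.

**Lemma 8** *The following hold at all times.*

1. *If $w\in L_z$ lies in the AND-sibling $B$ of $z$, then every vector in the affine hull of $V(z,w)$ has a nonzero coordinate in $B$.*
2. *If $v$ lies in the AND-sibling $B$ of $z$, then so does every member of $S(z,v)$.*
3. *If $(z,y)$ is plain, then $C(z,y)\subseteq\mathrm{Or}(y)\cup\mathrm{Or}(z)$.*
4. *Let $(z,y)$ be plain, let $y$ lie in the AND-sibling $B_0$ of $t$, and let $z$ equal $t$ or lie in $B_0$. Then every member of $E(t,z,y)$ lies in $B_0$.*

*Proof.* (1) At $r_{z,w}[z]$ some AND-sibling of $z$ is false. It must be $B$, since only $w$ was lowered from a critical assignment. Fix a clause $Q'$ of $B$ that is false there.

Consider a set $D$ found by *Walk*$(w)$. Since $B$ is true at $m_\ell$, the set $D$ meets $Q'$. Since $D$ is contained in a term, it meets $Q'$ only once. So the coordinates in $Q'$ sum to 1 for each stored vector, and hence throughout the affine hull.

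(2) Suppose $\Sigma_j$ lies in $B$. The only possible new member of $\Sigma_{j-1}$ is $u_j$. If it is included, then the assignment just before it was lowered is critical, so $B$ is true there. The assignment just after is $m_j$ with $\Sigma_j$ lowered. There $f$ is false, while all AND-siblings other than $B$ are true. So lowering $u_j$ makes $B$ false, and $u_j$ lies in $B$.

(3) Consider a call of *Answer*$(y)$, and let $B$ be the AND-sibling of $z$ containing $y$. We first show that $s'$ supports $y$.

The AND-siblings of $y$ outside $B$ are true at $s'$ by $(*)$. Those inside $B$ are true at $\mathrm{down}_y(\mathrm{fill}_z(a))$, because $\beta_{z,y}(a)=1$. Now $\mathrm{fill}_z(a)$ arises from $s$ by raising members of $L_z$, and none of them is in $B$. So each leaf of $B$ that is true at $\mathrm{down}_y(\mathrm{fill}_z(a))$ is true at $s'$. Since $y$ is true at $s'$, this proves support.

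Let $u$ be appended to $C(z,y)$. If $u$ is false at $s'$, then it was lowered by $\mathrm{down}_z$ or $\mathrm{down}_y$, and we are done. Suppose $u$ is true at $s'$. Once such a literal is true at $q$, it stays true. Hence the call of *Raise* for $u$ failed. By Lemma 4, $q[u]$ did not expose $y$, although $q$ did. Therefore $u\in\mathrm{Or}(y)$.

(4) Consider the call that adds $t'$. Take a term through $t$ contained in $a$. Its leaves outside $B_0$ belong to neither $\mathrm{Or}(y)$ nor $\mathrm{Or}(z)$. By part 3 they stay true while $C(z,y)$ is lowered.

The OR-siblings of $t$ above the parent of $B_0$ are false at $a$. They are also OR-siblings of $y$, so by equation (1) they stay false. Thus $f$ equals $B_0$ at every assignment of the sequence. The literal $t'$ that makes $f$ false must lie in $B_0$. Q.E.D.

### 5.4 Every counterexample brings progress

**Lemma 9** *If $f(x)=1$ and processing $x$ makes no progress, then $h(x)=1$.*

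*Proof.* Let $a$ be obtainable from $x$ by at most $d-i$ shifts, and let $t,z$ be recorded. Suppose that $a$ contains $t$, is critical for $t$, and contains a term $P$ through $z$. We prove $H_{i,k}(t,z,a)$ by induction on $(i,k)$ in lexicographic order. We may assume $i,k>0$.

The assignment $s=\mathrm{down}_z(a)$ still contains $P$. By Lemma 5 it is critical for $z$, so step 3 was performed.

Let $w\in L_z$. The indicator vector of the set $D$ found by *Walk*$(w)$ is in the affine hull of $V(z,w)$. For each $v\in D$, lowering the corresponding set $\Sigma_0\subseteq S(z,v)$ in $s$ makes $f$ false. So $\Sigma_0$ contains some $z'\in P$. By induction $v$ is covered. This proves (A).

Let $y$ be as in (B). Since step 2 made no progress, $\alpha_y(a)=\beta_{z,y}(a)=1$. So *Answer*$(y)$ found a literal $t'\in E(t,z,y)$ such that the shift $a'$ contains $t'$ and is critical for it. Induction gives $H_{i-1,d}(t',t',a')$. This proves (B).

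The lemma is the case $t=z=z_0$, $a=x$, $i=k=d$. Q.E.D.

**Lemma 10** *If $f(x)=0$ and processing $x$ makes no progress, then $h(x)=0$.*

*Proof.* Fix a clause $Q$ disjoint from $x$. For a leaf $z\notin Q$, the clause leaves the path to $z$ at an AND gate and enters an AND-sibling, which we call $B(z)$. If $z'\notin Q$ lies in $B(z)$, then $B(z')$ is a proper subformula of $B(z)$.

Let $a$ be disjoint from $Q$ and obtainable from $x$ by at most $d-i$ shifts. Let $t,z$ be recorded and true at $a$, with $z=t$ or $z$ in $B(t)$. Suppose that $B(t)$ has depth less than $i$ and $B(z)$ has depth less than $k$. We prove by induction on $(i,k)$ that $H_{i,k}(t,z,a)$ is false. Again the lemma is the case $t=z=z_0$, $a=x$, $i=k=d$.

*Case 1: $B(z)$ contains some $w\in L_z$.* By parts 1 and 2 of Lemma 8, condition (A) requires $H_{i,k-1}(t,z',a)$ for some $z'$ in $B(z)$. Such a $z'$ is true at $a$, so it is not in $Q$. Then $B(z')$ has depth less than $k-1$, contradicting the induction hypothesis.

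*Case 2: $B(z)$ contains no member of $L_z$.* By Lemma 5, $q=\mathrm{fill}_z(a)$ is critical for $z$. Take a term through $z$ contained in $q$, and let $y$ be the leaf that it shares with $Q$. Then $y$ lies in $B(z)$, is true at $q$, and is false at $a$. Since $y\notin L_z$, it became true because $\bar y\in O_z$ was lowered. Also $y\notin O_z$, since $y\in\mathrm{And}(z)$. So $y$ is a mask of $z$, and $(z,y)$ is plain.

Now $q$ supports $y$ and $a$ exposes $y$. Hence $y$ is recorded, or step 1 would have made progress. The maps $\mathrm{up}_y$ and $\mathrm{down}_y$ preserve exposure and support, respectively, so Lemma 5 gives $\alpha_y(a)=\beta_{z,y}(a)=1$. Neither auxiliary learner is abandoned, and step 2 made no progress. Thus $\hat\alpha_y(a)=\hat\beta_{z,y}(a)=1$.

Condition (B) therefore requires $H_{i-1,d}(t',t',a')$ for some $t'\in E(t,z,y)$. By part 4 of Lemma 8, $t'$ lies in $B(t)$. By equation (1), the shift raises only members of $\mathrm{And}(y)$. None of them is in $Q$, because $y\in Q$. So $a'$ is disjoint from $Q$, and $t'$, being true at $a'$, is not in $Q$. Then $B(t')$ has depth less than $i-1$, contradicting the induction hypothesis. Q.E.D.

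### 5.5 The running time

*Proof of Theorem 7.* By Lemmas 9 and 10, every counterexample brings progress. There are $O(n^3)$ epochs. In each, the tables receive $O(n^4)$ additions, and there are $O(n^2)$ auxiliary learners. The number $N_d$ of equivalence queries therefore satisfies
$$N_d\le O(n^3)\,(n^4+n^2N_{d-1}),$$
so $N_d=n^{O(d)}$. The variables added in the recursion bring the total to at most $3n$, which does not affect these bounds.

Evaluating $h$ involves $n^{O(d)}$ assignments. At each, it takes polynomially many operations and evaluations of auxiliary hypotheses. The size of the circuit thus grows by a factor $n^{O(d)}$ per level of the recursion.

Processing a counterexample takes $n^{O(d)}$ steps and evaluations of auxiliary hypotheses, apart from the work of the auxiliary learners. There are polynomially many such learners over all epochs, and each of their membership queries costs $n^{O(d)}$ steps. So the running time also grows by a factor $n^{O(d)}$ per level, and it is $n^{O(d^2)}$. Q.E.D.

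Replacing equivalence queries by random examples [2] gives the following.

**Corollary 11** *Literal-once formulas of any fixed depth are PAC learnable with membership queries, under every distribution, in polynomial time. For polylogarithmic depth the time is quasi-polynomial.*

## 6 Summary and remarks

Table 1 places Theorem 7 among the earlier results.

| Class | Depth | Result |
|---|---|---|
| Read-once | any | polynomial time [3] |
| Read-twice | 2 | polynomial time [1, 9, 14] |
| Literal-once | $d$ | time $n^{O(d^2)}$ (Theorem 7) |
| Read-thrice | 2 | as hard to predict as general DNF [4, 9] |
| Read-thrice | any | hard under cryptographic assumptions [4] |

Table 1: Learning with membership and equivalence queries

Both kinds of query matter. Membership queries alone cannot identify even conjunctions of literals in polynomial time [2]. Without membership queries, read-once formulas are as hard to predict as general formulas of the same depth [12].

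Theorem 7 is unlikely to extend to three occurrences, even at depth two. Given suitable one-way functions, membership queries do not help in predicting DNF [4]. Without them, DNF is hard to learn under an assumption on refuting random $k$-SAT [8].

Two cases of the question in [3] lie outside our theorem. The first is unrestricted depth. Depth enters our bound through *Seek*, through the number of shifts, and through the recursion on auxiliary functions. The second is two occurrences of the same literal. There Lemma 3 has no direct analogue, since one literal may have to be true to support a leaf and false to expose it.
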